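# Patrolling Three Parallel Arcs Against Long Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous patrolling game, with detection radius zero, on the network made of two nodes joined by three arcs of length one. The patroller can intercept every attack of duration $m\ge 4$. For $m$ slightly below $4$, the known lower and upper bounds on the probability of a successful attack under optimal play have orders $(4-m)^2$ and $4-m$. We prove that this probability is $\kappa(4-m)+\Theta\big((4-m)^{3/2}\big)$ as $m$ increases to $4$, where $\kappa=\frac{2-\ln 3}{6(4-\ln 3)}$. The proof gives explicit strategies for both players and bounds on the value for every $m\in(2,4)$.

## 1. Introduction

A guard who repeats a shortest tour of a road network stops every attack that lasts at least as long as the tour. When attacks are a little quicker, she has to randomize, and some of them succeed. A planner then wants to know how fast protection is lost, and which patrols slow the loss.

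We answer this question for the network with two nodes and three parallel unit arcs, whose shortest tour has length $4$. Let $V(m)$ be the value of the game, that is, the probability of interception under optimal play when attacks last $m$. Garrec (2019) showed that $V(m)=m/3$ for $m\le 2$ and $V(m)=1$ for $m\ge4$, and gave bounds in between. For $10/3\le m<4$ they read

$$\frac{(4-m)^2}{12}\le 1-V(m)\le\frac{4-m}{3(6-m)}. \tag{1}$$

They leave the order of magnitude of $1-V(m)$ open.

### 1.1. Contribution

We determine how far each side of (1) can be improved near $m=4$. The left side has the wrong order, and the right side is too large by a factor that tends to $3.218\ldots$ More precisely,

$$\lim_{m\uparrow4}\frac{1-V(m)}{4-m}=\kappa,\qquad \kappa=\frac{2-\ln3}{6(4-\ln3)}=0.05177\ldots$$

The next term is positive and has order exactly $(4-m)^{3/2}$. In particular, $V$ is not piecewise rational.

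The patroller's strategy mixes tours that skip a short interval with tours that make detours of random depth. The attacker's strategy adds a peak at each end of each arc to a constant density. Most of the work consists in proving his guarantee against all walks, including those that wait or turn back anywhere. We do not determine $V(m)$ exactly for a fixed $m\in(2,4)$, nor the coefficient of the second term.

### 1.2. Related literature

Patrolling games originate with Alpern, Morton and Papadaki (2011), in discrete time. Garrec (2019) proved that the continuous game has a value and solved it on Eulerian networks. Alpern, Bui, Lidbetter and Papadaki (2022) solved it on networks without leaves when $m$ is at most the girth, which here means $m\le2$. Bui and Lidbetter (2023) solved it on all trees, and on complete networks for a range of durations. All these solutions are piecewise rational in $m$. We know of no published improvement of (1).

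Several of our ingredients have precedents. Garrec's patroller already mixes tours that skip an interval with the cyclic tour of the three arcs, without detours. Detours of random depth appear in the search game with an immobile hider on the same network, whose value $(4+\ln2)/3$ was established by Pavlović (1993). Inverse-square hiding densities are classical in search on a line. See Alpern and Gal (2003) for both. As in Bui and Lidbetter (2023), our attacker draws his starting time uniformly from a long interval.

### 1.3. Organization of the paper

Section 2 recalls the game. Section 3 states the main theorem and constructs the two strategies. The inequality behind the attacker's guarantee is proved in the Appendix.

### 1.4. Notations

The network is $\mathcal N$, its length measure is $\lambda$, and $x_+=\max(x,0)$. For $m\in(2,4)$ we set

$$\delta=\frac{4-m}2\in(0,1),\qquad q=1-\frac\delta2,\qquad \gamma=\frac1{2(2-\ln3)}=0.5547\ldots$$

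Note that $3+12\gamma=1/(2\kappa)$.

## 2. The model

The patroller chooses a *walk*, which is a $1$-Lipschitz map $w:\mathbb R_+\to\mathcal N$ for the shortest-path metric. The attacker chooses a point $y\in\mathcal N$ and a time $t\ge0$. The attack is intercepted if $y\in w([t,t+m])$, and *succeeds* otherwise. The patroller maximizes the probability of interception and the attacker minimizes it.

The game has a value $V(m)$ in mixed strategies (Garrec, 2019). This is the only result on patrolling games that our proofs use.

## 3. The value for long attacks

### 3.1. The main result

The two bounds below differ only in the coefficient of $\sqrt\delta$.

**Theorem 3.1.** *On the network with three parallel unit arcs, for every $m\in(2,4)$,*

$$\frac{\kappa(4-m)}{1-0.65\sqrt\delta}\le 1-V(m)\le\frac{\kappa(4-m)}{1-\sqrt\delta}.$$

The theorem follows from Propositions 3.5 and 3.8 below.

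**Corollary 3.2.** *The number $\kappa$ is the largest constant $c$ such that $V(m)\le1-c(4-m)$ on $(2,4)$. As $m\uparrow4$,*

$$1-V(m)-\kappa(4-m)=\Theta\big((4-m)^{3/2}\big).$$

*There is no interval $(m_0,4)$ on which $V$ is a rational function.*

*Proof.* The first two statements follow directly from the theorem. A rational function bounded near $4$ is smooth there, so it differs from its tangent by $O((4-m)^2)$. ∎

Both bounds improve on (1) throughout $[10/3,4)$. The table gives intervals containing $1-V(m)$.

| $m$ | From (1) | From Propositions 3.5 and 3.8 |
|---|---|---|
| $3.5$ | $[0.0208,\ 0.0667]$ | $[0.0400,\ 0.0518]$ |
| $3.9$ | $[0.00083,\ 0.01588]$ | $[0.00612,\ 0.00667]$ |
| $3.99$ | $[0.000008,\ 0.001659]$ | $[0.000543,\ 0.000558]$ |

### 3.2. A strategy for the patroller

The patroller uses two kinds of closed walks. Each is repeated at unit speed from a uniformly random phase.

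**Definition 3.3.** A *hole* is an open interval of length $\delta$ in an arc. The *tour avoiding the hole* follows the cycle formed by the other two arcs. At each node it also goes along the remaining arc up to the hole and back.

For $0\le s\le1-\delta$, the *zigzag of depth $s$* crosses the three arcs in cyclic order. Between two consecutive crossings it goes a distance $s$ into the arc used by neither of them, and returns.

A tour avoiding a hole has length $2+2(1-\delta)=m$, so it intercepts every attack outside the hole. To describe zigzags, define for $u>0$

$$k_u(z)=2(3u-z)_+\mathbf 1_{\{z>u\}}.$$

The constant $\ln 3$ enters through the first of the identities

$$\int k_u(z)\frac{\gamma}{z^2}\,dz=1,\qquad\int k_u(z)\,dz=4u^2. \tag{2}$$

**Lemma 3.4.** *Let $u=s+\delta/2$. Against the zigzag of depth $s$, an attack at position $x\in(0,1)$ on an arc succeeds with probability*

$$\frac{k_u(x+\delta/2)+k_u(1-x+\delta/2)}{6(1+2s)}.$$

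*An attack at a node never succeeds.*

*Proof.* The period is $6(1+2s)$. Each interval of length $l$ between consecutive visits contributes $(l-m)_+$ to the numerator.

Let $x$ be measured from the node $v$. Between passing the point on the crossing away from $v$ and passing it on the crossing back, the patroller spends time $4+6s-2x$. If $x>s$, she does not visit the point meanwhile, and the contribution is $2(\delta+3s-x)_+=k_u(x+\delta/2)$. If $x\le s$, a detour cuts this time into pieces of length at most $2+2s\le m$, which contribute nothing. The rest of the period is symmetric. Nodes are visited at intervals of at most $2+2s$. ∎

We choose the law of the depth so that all points near the nodes are equally well protected. Zigzags protect the middle of the arcs better, which leaves room for holes there.

**Proposition 3.5.** *For $m\in(2,4)$, the patroller has a strategy against which every attack succeeds with probability at most $\kappa(4-m)/(1-\sqrt\delta)$.*

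*Proof.* We put weights on tours so that the weighted sum of the success probabilities of any attack is at most $1$. If the total weight is $N$, the normalized mixture holds the attacker to $1/N$.

*Zigzags.* Let $R=\sqrt\delta/2$. Let $G$ be the measure on $[\delta/2,R]$ with an atom of mass $1/(2\delta)$ at $\delta/2$, and with a density $g$ on $(\delta/2,R]$ satisfying

$$2z\,g(z)=G([z/3,z]).$$

This is a Volterra equation with bounded nonnegative kernel and source. Successive approximation gives a bounded nonnegative solution. Give the zigzag of depth $s=u-\delta/2$ the weight $6(1+2s)\,G(du)$. These depths are allowed, since $R-\delta/2\le1-\delta$.

Let $L(z)=\int k_u(z)\,G(du)$. On $(\delta/2,R]$ this function is Lipschitz, tends to $1$ at $\delta/2$, and has derivative $4zg(z)-2G([z/3,z])=0$ almost everywhere. So $L=1$ there. On $[R,\infty)$ it is convex, and it vanishes from $3R$ on.

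*Holes.* For $x\in(0,1)$, set

$$\Pi(x)=1-L(x+\delta/2)-L(1-x+\delta/2).$$

The two arguments add up to $1+\delta\ge4R$. Hence $\Pi$ vanishes when either argument is at most $R$, and is concave in between. In particular $0\le\Pi\le1$.

For $\theta\in(0,1)$, the set $\{\Pi>\theta\}$ is a possibly empty open interval, of length $l_\theta$. On each arc, pack $\lfloor l_\theta/\delta\rfloor$ disjoint holes into this interval, starting from its left end. Give each corresponding tour the weight $d\theta$. The holes containing position $x$ of a given arc have total weight at most $\Pi(x)$. By Lemma 3.4, the weighted sum of success probabilities is therefore at most $1$.

*Total weight.* By (2), the mass of $G$ is $\int L(z)\gamma z^{-2}dz$. The holes have total weight at least $\frac3\delta\int_0^1\Pi-3$. With $\chi(z)=\gamma z^{-2}-1/\delta$, this gives

$$N\ge\frac3\delta-3+6\int_{\delta/2}^{3R}L\chi .$$

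On $(R,3R)$ the ratio $L/k_R$ is nonincreasing, because $L$ is convex and $L(3R)=0$. The function $\chi$ is decreasing, and $\int k_R\chi=0$ by (2). Chebyshev's integral inequality for the measure $k_R(z)\,dz$ gives $\int_R^{3R}L\chi\ge0$. Thus

$$N\ge\frac3\delta-3+6\int_{\delta/2}^R\chi=(3+12\gamma)\Big(\frac1\delta-\frac1{\sqrt\delta}\Big)=\frac{1-\sqrt\delta}{\kappa(4-m)}. \qquad ∎$$

### 3.3. A strategy for the attacker

The constant density $1/\delta$ gives every hole mass $1$. By (2), an inverse-square density plays the same role against short detours. The attacker combines the two. Define

$$\psi(x)=\Big(\frac{\gamma q}{(x+\delta/2)^2}-\frac1{2\delta}\Big)_+,\qquad S=\sqrt{2\gamma q\delta}-\frac\delta2>0.$$

The function $\psi$ is nonincreasing on $\mathbb R_+$ and vanishes from $S$ on. Since $2q\delta=1-(1-\delta)^2$, the Cauchy–Schwarz inequality gives

$$S\le\sqrt{\gamma+\tfrac14}-\tfrac12<\tfrac25 .$$

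For $0\le x\le S$, integration gives

$$\int_x^S\psi=\frac{\gamma q}{x+\delta/2}\Big(1-\frac{x+\delta/2}{S+\delta/2}\Big)^2. \tag{3}$$

**Definition 3.6.** An *end* is a pair formed by a node and an arc. Its *end measure* has density $\psi(x)$ on that arc, where $x$ is the distance to that node. Let $\nu$ be the sum of $\lambda/\delta$ and the six end measures. By (3), its mass is

$$M=\frac3\delta+6\Big(\sqrt{\frac{2\gamma q}{\delta}}-\frac12\Big)^2.$$

For a walk $w$, let

$$U_t=\mathcal N\setminus w([t-m/2,\,t+m/2])$$

be the set of points where an attack centered at time $t$ succeeds. The key fact is that no walk keeps $\nu(U_t)$ below $1$ on average.

**Proposition 3.7.** *Let $m\in(2,4)$. If $w:\mathbb R\to\mathcal N$ is $1$-Lipschitz, has period $P$ and visits both nodes, then*

$$\int_0^P\nu(U_t)\,dt\ge P.$$

The proof occupies the Appendix.

**Proposition 3.8.** *For $m\in(2,4)$,*

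$$1-V(m)\ge\frac1M\ge\frac{\kappa(4-m)}{1-0.65\sqrt\delta}.$$

*Proof.* The attacker draws a point from $\nu/M$ and, independently, a uniform starting time in $[0,H]$. The restriction of any walk to $[0,H+m]$ can be closed into a periodic walk that visits both nodes, with period $P\in[H+m,H+7]$. By Proposition 3.7, the attack succeeds with probability at least

$$\frac{P-(P-H)M}{HM}\ge\frac1M-\frac7H .$$

Letting $H\to\infty$ gives the first inequality. For the second, write

$$\delta M=3+12\gamma-\sqrt\delta\,\Big(6\sqrt{\gamma(2-\delta)}+\big(6\gamma-\tfrac32\big)\sqrt\delta\Big).$$

The expression in large parentheses is concave in $\delta$. It exceeds $6.29$ at both $\delta=0$ and $\delta=1$, and $6.29>0.65\,(3+12\gamma)$. ∎

For $m=3$, the case worked out by Garrec (2019), this lowers the upper bound on the value from $11/12=0.9166\ldots$ to $0.8974$.

## Appendix: omitted proofs

Fix a walk $w$ as in Proposition 3.7. The *yield* of a measure $\xi$ on a set of times is the integral of $\xi(U_t)$ over that set. We cut time into pieces and show that the yield of $\lambda/\delta$ on each piece is at least its duration, except around certain crossings. We then cover the deficits of those crossings. All choices below are made periodically.

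### A.1. Crossings and their sides

A *crossing* is a time interval $[t_0,t_1]$ during which $w$ goes from one node to the other through the interior of an arc. The interval between two consecutive crossings is a *stay*. A stay of length $2h\ge0$ is *short* if $h\le q$, and *long* otherwise.

A crossing has two *sides*. On the past side we consider the walk $\tilde w(t)=w(t_0-t)$, and on the future side the walk $\tilde w(t)=w(t_1+t)$. The node of the side is $\tilde w(0)$.

Let $Y$ be the union of the two open arcs that the crossing does not use. Given a side and a point $y\in Y$, let $x$ be the distance from $y$ to the node of the side. Let $F(y)\in[0,\infty]$ be the first time $t\ge0$ at which $\tilde w$ visits $y$.

The next lemma summarizes a side, however irregular, by two numbers.

**Lemma A.1.** *Consider a side whose stay has length $2h$. One can name the arcs of $Y$ as $J$ and $K$, and choose $r_J,r_K\ge0$ with $s:=r_J+r_K\le\min(h,q)$, so that the following holds. Call a point of $J$ fresh if $x>r_J$, and a point of $K$ fresh if $x>r_K$.*

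1. *$F\ge x$ on $Y$, and $F\ge2s+x$ at fresh points.*
2. *If the stay is short, then $s=h$, and $K$ can be any arc of $Y$ not used by the next crossing on this side. At fresh points of $K$, $F\ge2s+2-x$.*
3. *If the stay is long, then $F\ge2-\delta+\max(s,x)$ at fresh points of $K$.*

*Proof.* The bound $F\ge x$ is clear. Let $v$ be the node of the side.

Suppose the stay is short, and choose $K$ as in item 2. The depths reached in $J$ and $K$ during the stay add up to at most $h$. Take them as $r_J$ and $r_K$, enlarging $r_K$ to make the sum $h$. At time $2s$ the walk is at $v$ and has met no fresh point, which gives item 1. It meets no fresh point of $K$ before reaching the other node, at time at least $2s+1$. This gives item 2.

Suppose the stay is long. Then $\tilde w$ avoids the other node up to time $2q+1=3-\delta$. Let $\rho(t)$ be the sum of the depths reached in the two arcs of $Y$ by time $t$. If $\rho(3-\delta)<q$, name the arcs arbitrarily and take the depths at time $3-\delta$ as $r_J,r_K$. Fresh points then have $F>3-\delta$, which gives items 1 and 3.

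Otherwise, let $\theta_1$ be the first time at which $\rho=q$. The walk is then at a positive record depth in one of the two arcs; call this arc $J$. Let $\theta_0$ be its last earlier visit to $v$, and let $r_J,r_K$ be the depths reached by time $\theta_0$. Then $s\le q$ and $\theta_0\ge2s$, so item 1 holds.

At time $\theta_1$ the walk is at depth $q-r_K$ in $J$. A fresh point of $K$ therefore has either $F>3-\delta$ or

$$F\ge2s+2(q-r_K)+x\ge2q+\max(s,x),$$

where we used $r_K\le\min(s,x)$. This gives item 3. ∎

We distinguish the two sides of a crossing by a prime, in either order, so that $x+x'=1$. A point is *doubly fresh* if it is fresh for both sides. The crossing is *straight* if $K\ne K'$.

Item 2 leaves a choice of $K$ when the next crossing uses the same arc as the given one. We always use this choice to make the given crossing not straight.

The *core* of a crossing is its time interval extended by $s$ and $s'$ on the respective sides. Cores have disjoint interiors and cover all short stays. The length of a core is $T+\tau$, where $T=1+s+s'$ and $\tau=t_1-t_0-1\ge0$.

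**Lemma A.2.** *If $t$ belongs to no core, then $\lambda(U_t)\ge\delta$.*

*Proof.* The time $t$ lies in a long stay. Let $d$ be its distance to the nearest crossing, and consider the side of that crossing facing $t$. Then $d>s$. Recall that $m/2=2-\delta$.

If $d\le1-\delta$, take the points of $K$ with $d<x<d+\delta$. Moving from $t$ away from the crossing, the walk needs time $F-d>2-\delta$ to reach such a point. In the other direction it needs at least $d+1+(1-x)>2-\delta$. So these points lie in $U_t$.

If $d>1-\delta$, the walk avoids the other node during $[t-m/2,t+m/2]$. If it avoids both nodes, the claim is clear. Otherwise let $\rho_1,\rho_2,\rho_3\le1$ be its greatest depths in the three arcs, in the order in which they are reached. Then $\rho_1+2\rho_2+\rho_3\le m$, so $\rho_1+\rho_2+\rho_3\le3-\delta$. ∎

### A.2. The yield of the constant density

Fix a crossing. On $Y$, set

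$$A=(s+2-\delta-F)_+,\qquad A'=(s'+2-\delta-F')_+,\qquad \ell=(T-A-A')_+ .$$

A point $y\in Y$ belongs to $U_t$ throughout the core, except for intervals of lengths at most $A(y)$ and $A'(y)$ at its two extremities. So it belongs to $U_t$ during a time at least

$$\ell(y)+\tau\mathbf 1_{\{\ell(y)>0\}}. \tag{4}$$

Lemma A.1 gives

$$A\le\begin{cases}s+2-\delta-x&\text{everywhere},\\ (2-\delta-s-x)_+&\text{at fresh points},\\ (x-s-\delta)_+&\text{at fresh points of }K.\end{cases} \tag{5}$$

If the stay is long, $A=0$ at fresh points of $K$. Now define

$$\eta=1-s-s',\qquad u=s+\frac\delta2,\qquad u'=s'+\frac\delta2,\qquad D=q-\frac{u^2+u'^2}{\delta}.$$

The crossing is *critical* if it is straight and $D>0$. In that case $(s+s'+\delta)^2<1-(1-\delta)^2$, which implies

$$\eta>\delta\quad\text{and}\quad s+s'<\sqrt2-1<\tfrac12 . \tag{6}$$

**Lemma A.3.** *We have $\int\ell\,d\lambda\ge\delta(T-D)$ for a critical crossing, and $\int\ell\,d\lambda\ge\delta T$ for every other crossing. In both cases $\lambda(\{\ell>0\})\ge\delta$.*

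*Proof.* **First case: $\eta\ge\delta$ and $K=K'$.** The points of $K$ with $s<x<1-s'$ are doubly fresh. Applying the last line of (5) on both sides gives

$$\int\ell\,d\lambda\ge\eta T-(\eta-\delta)^2\ge\delta T.$$

**Second case: $\eta\ge\delta$ and $K\neq K'$.** Let $p_c(z)=2c+\delta-z-(z-\delta)_+$. By (5), at doubly fresh points,

$$\ell\ge p_{s'}(x-s)\ \text{ on }K,\qquad \ell\ge p_s(x'-s')\ \text{ on }K'. \tag{7}$$

Suppose first that $s,s'\le1/2$. Consider the points of $K$ with $s<x<s+s'+\delta$ and those of $K'$ with $s'<x'<s+s'+\delta$. If all are doubly fresh, (7) gives

$$\int\ell\,d\lambda\ge2\delta(s+s')+\delta^2+s^2+s'^2=\delta(T-D). \tag{8}$$

In general, a selected point of $K=J'$ that is not doubly fresh has $x'=\varepsilon\le r'_{J'}$. Ignoring the single point with equality, replace it by the point of $K'$ with $x'=s'-\varepsilon$. The new point is doubly fresh and was not selected. Its bound in (7) is no smaller, since

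$$p_{s'}(1-\varepsilon-s)\le s+\delta+\varepsilon\le p_s(-\varepsilon).$$

Do the same with the sides exchanged. These replacements preserve length and do not overlap, so (8) still holds. This suffices, because $D\le0$ for a straight crossing that is not critical.

Suppose instead that, say, $s'>1/2$. The points of $K$ with $s<x<1-s'$ and those of $K'$ with $s'<x'<s'+\delta$ are doubly fresh. They give

$$\int\ell\,d\lambda\ge\int_0^\eta p_{s'}+\int_0^\delta p_s=\delta T+(\eta-\delta)(2s'-\eta)\ge\delta T.$$

**Third case: $\eta<\delta$.** Set

$$a=(s+\delta-1)_+,\qquad a'=(s'+\delta-1)_+,\qquad e=(a-x')_++(a'-x)_+ .$$

Then $a+a'\le\delta-\eta$ and $\int_Ye\,d\lambda=a^2+a'^2$. Also

$$(2-\delta-s-x)_+=2-\delta-s-x+(a-x')_+ .$$

On $K$, let $B\ge0$ be the second line of (5) minus the third. Let $B=0$ on $J$, and define $B'$ likewise. Let $W,W'$ be the fresh sets of the two sides. By (5),

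$$\ell+e\ge\begin{cases}2(\delta-\eta)+B+B'&\text{on }W\cap W',\\ 2a&\text{on }W\setminus W',\\ 2a'&\text{on }W'\setminus W.\end{cases} \tag{9}$$

We have $\lambda(W)=2-s$, $\lambda(W')=2-s'$ and $\lambda(W\cap W')\ge1+\eta$. Write $I=\int_{W\cap W'}(B+B')\,d\lambda$. Integrating (9) and using $a+a'\le\delta-\eta$ gives

$$\int\ell\,d\lambda\ge2(\delta-\eta)(1+\eta)+a(2s'-a)+a'(2s-a')+I.$$

Since $s\le q$, we have $a\le\delta/2\le1-s=s'+\eta$, and symmetrically. Hence

$$\int\ell\,d\lambda\ge2(\delta-\eta)(1+\eta)+a(s'-\eta)+a'(s-\eta)+I. \tag{10}$$

If $\eta\ge0$, the two middle terms add up to at least $-\eta(\delta-\eta)$. Points with $s<x<1-s'$ are doubly fresh on both arcs, and satisfy $x<s+\delta$ and $x'<s'+\delta$. There $B\ge2-\delta-s-x$ on $K$, and similarly for $B'$ on $K'$. So $I\ge\eta(2-2\delta+\eta)$, and the right side of (10) is at least $\delta(2-\eta)=\delta T$.

If $\eta<0$, then $s,s'\ge-\eta$ and $a+a'\ge2\delta-1-\eta$. The two middle terms add up to at least $-2\eta(2\delta-1-\eta)$. The right side of (10) is then at least $2\delta(1-\eta)\ge\delta T$.

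It remains to bound $\lambda(\{\ell>0\})$. If the crossing is not critical, use $\ell\le T$. If it is critical, (7) shows that $\ell>0$ at the points of $K$ with $s<x<s+\delta$. ∎

### A.3. Crossings with a surplus

A crossing with one small parameter and one large parameter yields more than its duration. For $s+\delta<S$, set

$$\Sigma(s)=\min\Big\{\frac35\,\delta\,\psi(s+\delta),\ \ \delta\int_{\delta/2}^S\psi\Big\}.$$

By (3), $\Sigma(s)\le\gamma q<3/5$.

**Lemma A.4.** *If $s+\delta<S$ and $s'>1-S$, the crossing is not critical and $\int\ell\,d\nu\ge T+\Sigma(s)$.*

*Proof.* We have $s+\delta<2/5$ and $s'>3/5$. By (6) the crossing is not critical, so $\lambda/\delta$ contributes at least $T$. Let $r'_J,r'_K$ be the numbers that the primed side attaches to the arcs $J,K$. Put

$$\zeta=1-r_K-r'_K,\qquad \omega=r_J+r'_J,$$

so that $\eta=\zeta-\omega$.

Suppose $\zeta\ge\delta/2$. The points of $K$ with $r_K<x<r_K+\delta/2$ are doubly fresh. By (5) they have $A=0$ and $A'\le1+s-s'$, so $\ell\ge2s'>6/5$. The end measures contribute at least $\frac35\delta\,\psi(s+\delta)$.

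Suppose $\zeta<\delta/2$ and $\omega\le\delta/2$. Then $\eta<\delta/2$. The points of $J$ with $\delta/2<x'<S$ are doubly fresh and have $e=0$. By (9) they have $\ell>\delta$. The end measures contribute at least $\delta\int_{\delta/2}^S\psi$.

Finally, suppose $\zeta<\delta/2<\omega$. Then $\eta<0$, and (10) gives

$$\int\ell\,d\lambda-\delta T\ge-\eta\,(2+2\eta-3\delta)+I .$$

Since $s'\le q$, we have $2+2\eta-3\delta\ge2-2(s+\delta)>6/5$. The doubly fresh part of $K$ has length $\zeta_+$. On it, $x<s+\delta$ and $B>6/5$. The right side is therefore at least $\frac65(\zeta-\eta)=\frac65\omega>\frac35\delta$. So $\lambda/\delta$ alone contributes more than $T+3/5$. ∎

### A.4. Covering the deficits

For $u>0$ and $c\ge0$, define

$$\Phi(u,c)=2\int_u^{u+c}(u+c-z)\,\psi(z-\delta/2)\,dz,\qquad \beta(u,c)=\frac q2+\frac{4\gamma q}3\Big(\frac cu-1\Big)-\frac{c^2}\delta .$$

The function $\beta$ divides the deficit of a critical crossing between its two sides.

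**Lemma A.5.** *For $u>0$ and $c_1,c_2\ge0$,*

$$\Phi(u,c_1+c_2)\ge\beta(u,c_1)+\beta(u,c_2).$$

*Moreover, every crossing satisfies $\beta(u,u')+\beta(u',u)\ge D$.*

*Proof.* Dropping the positive part in $\psi$ gives

$$\Phi(u,c)\ge2\gamma q\Big(\frac cu-\ln\Big(1+\frac cu\Big)\Big)-\frac{c^2}{2\delta}.$$

By convexity, $t-\ln(1+t)\ge2-\ln3+\frac23(t-2)$. Together with $(c_1+c_2)^2\le2c_1^2+2c_2^2$, this proves the first claim. The second follows from $u/u'+u'/u\ge2$. ∎

*Proof of Proposition 3.7.* By (4) and Lemmas A.2 and A.3, the yield of $\lambda/\delta$ over a period is at least $P-\sum D$, where the sum runs over the critical crossings in a period. By Lemma A.5, it suffices to find a further yield of $\beta(u,u')$ for each side of each critical crossing. Here the side under consideration is the unprimed one.

Fix such a side of a critical crossing $C$, with node $v$. We use the measure of the end $(v,K)$ on the points of $K$ with $s<x<S$. These points are doubly fresh by (6). Write $z=x+\delta/2$. The second line of (5), applied to $A'$, gives

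$$\ell\ge(u+2u'-z-A)_+ . \tag{11}$$

If $A=0$ at those of these points with $z<u+2u'$, then the end yields at least

$$\tfrac12\Phi(u,2u')\ge\beta(u,u') \tag{12}$$

on the core of $C$. This settles the case of a long stay.

Assume now that the stay is short, and let $C^*$ be the next crossing on this side. Since $C$ is straight, our choice of labels implies that $C^*$ uses the arc $J$. The side of $C^*$ facing $C$ therefore has the same $s$ and the same $K$. Let $s^*,u^*,F^*$ refer to the other side of $C^*$. At the points under consideration,

$$F\ge2s+1+F^* .$$

If $s^*\le1-S$, these points are fresh for that side, so $F^*\ge2s^*+1-x$.

**First case: $C^*$ is critical.** Then $s^*<1/2<1-S$. Put the origin of time at the middle of the stay, and orient time so that $C$ comes first. By the bounds on $F'$ and $F^*$, the point at position $x$ belongs to $U_t$ whenever

$$-(s+2s'+\delta-x)<t<s+2s^*+\delta-x .$$

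This interval has length $2(u+u'+u^*-z)_+$. By (6) it lies in the union of the two cores. The end $(v,K)$ thus yields at least

$$\Phi(u,u'+u^*)\ge\beta(u,u')+\beta(u,u^*)$$

on that union. This pays for both sides facing the stay.

**Second case: $C^*$ is not critical and $s^*\le1-S$.** If $C^*$ is not straight, both its sides have the same $K$. Items 2 and 3 of Lemma A.1 then give $F^*\ge1$, so $A=0$.

If $C^*$ is straight, then $u^2+u^{*2}\ge q\delta>u^2+u'^2$, so $u^*>u'$. The bound on $F$ gives $A\le(z-u-2u^*)_+$, which vanishes for $z<u+2u'$. Either way, (12) applies.

**Third case: $s^*>1-S$.** By (5), $A\le(x-s-\delta)_+$. If $s+\delta\ge S$, then (12) applies. Otherwise, Lemma A.4 gives $C^*$ a surplus $\Sigma(s)$. Let $E$ be $\beta(u,u')$ minus the yield of the end $(v,K)$ on the core of $C$. We show that $E\le\Sigma(s)$.

By (11) and the inequality in (12),

$$E\le\int_{s+\delta}^S(x-s-\delta)\,\psi(x)\,dx. \tag{13}$$

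Since $S^2/2\le\gamma q\delta$, this gives $E\le\frac35\delta\,\psi(s+\delta)$. It remains to compare $E$ with the other term in $\Sigma(s)$.

If $S\le3\delta$, then (13) and Chebyshev's integral inequality give

$$E\le\int_\delta^S(x-\delta)\psi(x)\,dx\le\frac{S-\delta}2\int_\delta^S\psi\le\delta\int_{\delta/2}^S\psi .$$

If $S>3\delta$, then (3) gives $\delta\int_{\delta/2}^S\psi\ge\gamma q\,(5/7)^2>q/4$. Since $A\le z-u$, (11) gives $\ell\ge2(u+u'-z)_+$. The end therefore yields at least $\Phi(u,u')\ge\beta(u,u')+\beta(u,0)$, and

$$E\le-\beta(u,0)=q\Big(\frac{4\gamma}3-\frac12\Big)<\frac q4 .$$

So $E\le\Sigma(s)$ in both situations.

Finally, no yield is used twice. On the core of a critical crossing, the two sides use different ends. In the first case, the two sides facing a stay have the same end and are paid jointly. A surplus is taken only from a crossing that is not critical. It is taken at most once from each, because the side facing the beneficiary has parameter below $2/5$ and the other side has parameter above $3/5$. Summing over a period gives $\int_0^P\nu(U_t)\,dt\ge P$. ∎
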